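\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\bu}{\mathbf{u}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Smoothness thresholds for efficient estimation\\ in the permutation missingness model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

In their discussion of \citet{nabi2022}, \citet{levis2025} study the mean of an outcome that is missing not at random under the permutation model of \citet{robins1997}. For two partially observed variables, they give the influence function and a von Mises expansion. The expansion shows that a one-step estimator is efficient if certain products of nuisance errors are small. It does not say when those errors can be made small enough, or whether another estimator could succeed when they cannot.

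In this paper we allow any number $K\ge2$ of partially observed variables, assume H\"older smoothness of the nuisance functions, and make no density assumption. We (i) construct an estimator that does not use the smoothness levels and is efficient under $K^2$ conditions on pairs of nuisance functions, plus one condition on each propensity score after the first; (ii) prove that each of the $K^2$ pairwise conditions is necessary; and (iii) prove that the remaining condition cannot be dropped, nor its constant lowered, already for $K=2$.

For a scalar outcome, $\alpha$-smooth propensity scores and $\beta$-smooth regressions, these results give the exact threshold for every $K$. In the setting of \citet{levis2025}, with a second variable of dimension $d$, uniformly efficient estimation is possible if and only if
\[
\alpha+\beta>\frac d2\qquad\text{and}\qquad \alpha>\frac{d}{2d+2}.
\]
The first inequality is familiar from data missing at random. The second is not: here smooth regressions cannot make up for arbitrarily rough propensity scores.

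\section{Other work on estimation}

The permutation model is identified and places no restriction on the observed data law \citep{robins1997}. For finite tables, \citet{saki2026} show that it is the only graphical missing data model with these properties and an unrestricted target law. Its influence function is obtained by treating one missing variable at a time, an idea due to \citet{robins1997} and worked out for two variables by \citet{guo2023} and \citet{levis2025}. Weighted estimating equations for more general graphs appear in \citet{guo2026}. The two-variable problem can also be viewed as a two-phase design, for which \citet{qiu2026} analyze exact remainders. As far as we know, none of this work determines how much smoothness is required.

More is known when a single outcome is missing at random given $d$ fully observed covariates. There, root-$n$ rates are impossible if $\alpha+\beta<d/2$ \citep{robins2009}. Higher-order influence functions give efficiency if $\alpha+\beta>d/2$, under conditions on the covariate density \citep{robins2008,liu2017}. \citet{newey2018} and \citet{mcclean2024} reach this threshold for related functionals by fitting undersmoothed nuisance estimators on separate samples, a device that we adopt. These results do not cover the permutation model, where the covariates of one regression are themselves missing. Each regression must then be weighted by the output of others, so errors pass from one stage to another.

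\section{Identification and expansion}

Let $L=(L_1,\dots,L_K)$ be the full data, with $L_k\in[-1,1]^{p_k}$ and $p_k\ge1$. Put $L_k^*=L_k$ if $R_k=1$ and $L_k^*=\text{``?''}$ if $R_k=0$. We observe $n$ independent copies of $O=(R_1,L_1^*,\dots,R_K,L_K^*)$. The \emph{history} at stage $k$ is
\[
H_k=(R_1,L_1^*,\dots,R_{k-1},L_{k-1}^*,L_{k+1},\dots,L_K),
\]
which has at most $d_k=\sum_{j\ne k}p_j$ real coordinates. The permutation model, with positivity, is
\begin{equation}\label{eq:model}
\Pb(R_k=1\mid L,R_1,\dots,R_{k-1})=\pi_k(H_k)\ge\epsilon>0\quad\text{almost surely},\qquad k=1,\dots,K.
\end{equation}
The target is $\psi=\E f(L)$ for a known $f$ with $|f|\le1$. The main example is $f(L)=Y$, where $Y$ is the first coordinate of $L_1$. Set $w_k=1/\pi_k$ and define
\begin{equation}\label{eq:rec}
\varphi_0=f(L),\qquad m_k=\E(\varphi_{k-1}\mid H_k),\qquad \varphi_k=m_k+R_kw_k(\varphi_{k-1}-m_k).
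\end{equation}
By induction $\varphi_{k-1}$ is a function of $(H_k,L_k)$, and $\varphi_K$ is a function of $O$. The nonparametric influence function is $\varphi_K-\psi$ \citep{robins1997}. The next two results are standard calculations, which we record in the form needed later.

\begin{proposition}\label{prop:id}
Let $S_k=\prod_{j>k}R_j$ and $W_k=\prod_{j>k}w_j$. Under \eqref{eq:model} we have $\psi=\E\varphi_K$ and
\[
\pi_k=\frac{\E(W_kR_k\mid H_k,S_k=1)}{\E(W_k\mid H_k,S_k=1)},\qquad
m_k=\frac{\E(W_k\varphi_{k-1}\mid H_k,S_{k-1}=1)}{\E(W_k\mid H_k,S_{k-1}=1)}.
\]
These formulas identify $\pi_K,\dots,\pi_1,m_1,\dots,m_K$, in that order.
\end{proposition}

\begin{proof}
Successive conditioning gives $\E(S_kW_k\mid L,R_1,\dots,R_k)=1$. The two ratios therefore equal $\E(R_k\mid H_k)$ and $\E(R_k\varphi_{k-1}\mid H_k)/\pi_k=m_k$. All of their arguments are observed on the conditioning events. Finally, \eqref{eq:model} gives $\E\varphi_k=\E\varphi_{k-1}$.
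\end{proof}

\begin{lemma}\label{lem:vm}
Let $\overline\varphi_k$ be given by the last formula in \eqref{eq:rec}, with $\overline\varphi_0=f$ and arbitrary bounded functions $\overline w_k,\overline m_k$ of $H_k$. Then $\E\overline\varphi_K-\psi$ equals
\[
\Rem(\overline w,\overline m)=\sum_{k=1}^K\E\Big[\pi_k(\overline w_k-w_k)\big\{(\overline\varphi_{k-1}-\varphi_{k-1})-(\overline m_k-m_k)\big\}\Big].
\]
\end{lemma}

\begin{proof}
We have $\overline\varphi_k-\overline\varphi_{k-1}=(R_k\overline w_k-1)(\overline\varphi_{k-1}-\overline m_k)$, whose mean is $\E\{\pi_k(\overline w_k-w_k)(\overline\varphi_{k-1}-\overline m_k)\}$. Subtract $\varphi_{k-1}-m_k$, which has mean zero given $H_k$, from the last factor and sum over $k$.
\end{proof}

\begin{remark}
\citet{levis2025} take $K=2$ and $L=(Y,X)$, and work with $\theta=\E(Y\mid R_1=0)$. On $R_1=1$, their $\zeta$ is our $\pi_2$, and their $\delta$ is proportional to $m_2-Y$. Since $\psi=\E(R_1Y)+\Pb(R_1=0)\theta$, root-$n$ and efficient estimation of $\theta$ are equivalent to those of $\psi$ when $\Pb(R_1=0)$ is bounded away from zero. This is the case in all of our lower bound constructions.
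\end{remark}

\section{Smoothness requirements for efficient estimation}

Call a function on a cube \emph{$t$-smooth} if its derivatives of orders $0,\dots,\lceil t\rceil-1$ are bounded by $\Lambda$, and those of the highest order are H\"older with exponent $t-\lceil t\rceil+1$ and constant $\Lambda$. Given $\alpha_k,\beta_k>0$, let $\mathcal P$ contain the laws satisfying \eqref{eq:model} for which $\pi_k$ has an $\alpha_k$-smooth version and $m_k$ has a $\beta_k$-smooth version, for each $k$ and each pattern $(R_1,\dots,R_{k-1})$. The law of $L$ is otherwise arbitrary. Write
\[
a_k=\frac{\alpha_k}{d_k},\qquad b_k=\frac{\beta_k}{d_k},\qquad
s=\min\Big\{\min_{j\le k}(a_k+b_j),\ \min_{j<k}(a_k+a_j)\Big\},\qquad s_0=2\min_{k\ge2}a_k .
\]
An estimator is \emph{uniformly efficient} if $\sqrt n(\widehat\psi-\Pn\varphi_K)\to0$ in probability, uniformly over $\mathcal P$. The three theorems below are proved in the appendix.

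\begin{theorem}\label{thm:upper}
There is an estimator $\widehat\psi$, not depending on $\Lambda$ or on any $\alpha_k,\beta_k$, such that
\[
\sup_{\mathcal P}\{\E(\widehat\psi-\psi)^2\}^{1/2}\le n^{-\min(1/2,\,s,\,s_0)+o(1)}.
\]
If $s>1/2$ and $s_0>1/2$, then $\sup_{\mathcal P}n\,\E(\widehat\psi-\Pn\varphi_K)^2\to0$, so $\widehat\psi$ is uniformly efficient.
\end{theorem}

For comparison, take $K=2$, scalar $Y$, $X$ of dimension $d$, and all nuisances $t$-smooth. Inserting the usual regression rate $n^{-t/(2t+d)}$ into the remainder of \citet{levis2025} gives efficiency for $t>d/2$. Theorem~\ref{thm:upper} requires only $t>d/4$.

The estimator averages \eqref{eq:rec} with independently fitted nuisances, so that its bias involves only their biases. The obstacle is that the ratios in Proposition~\ref{prop:id} are nonlinear in the estimated weights, and noise in those weights would ordinarily turn into bias. We avoid this by making each nuisance estimator affine in each of many independent copies of the previous ones.

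Treating each stage as a separate missing at random problem would suggest only the $K$ conditions $a_k+b_k>1/2$. The next result shows that the conditions linking different stages are needed as well. In the rest of this section, $f(L)=Y$, $\epsilon\le1/4$, and $\Lambda$ exceeds a constant depending on the dimensions and smoothness levels.

\begin{theorem}\label{thm:pairs}
If $s\le1/2$, no estimator is uniformly efficient. If $s<1/2$, there are $c,\kappa>0$ such that, for all large $n$,
\[
\inf_{\widehat\psi}\sup_{\mathcal P}\E|\widehat\psi-\psi|\ge c\,n^{-1/2+\kappa}.
\]
\end{theorem}

\begin{corollary}\label{cor:iff}
Suppose that for each $k\ge2$, either $a_k>1/4$, or $a_k$ is at least as large as one of the numbers $a_j$ $(j\ne k)$, $b_j$ $(j\le k)$. Then a uniformly efficient estimator exists if and only if $s>1/2$. In particular, let $p_1=1$, $\alpha_k=\alpha$ and $\beta_k=\beta$ for all $k$, and $d_*=\max_{k\ge2}d_k$. Then such an estimator exists if and only if
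\[
\alpha+\beta>\frac{d_1}2\qquad\text{and}\qquad\alpha>\frac{d_1d_*}{2(d_1+d_*)}.
\]
\end{corollary}

\begin{proof}
Under the hypothesis, each $k\ge2$ has $2a_k>1/2$ or $2a_k\ge s$. Thus $s>1/2$ implies $s_0>1/2$, and Theorems~\ref{thm:upper} and~\ref{thm:pairs} apply. In the special case $d_1=\max_kd_k$, so $a_k\ge a_1$ and $s=\min\{(\alpha+\beta)/d_1,\ \alpha/d_1+\alpha/d_*\}$.
\end{proof}

For $K$ scalar variables the threshold reads $\alpha+\beta>(K-1)/2$ and $\alpha>(K-1)/4$. For $K=2$ and scalar $Y$ it is the one displayed in the introduction.

The pairs defining $s$ are exactly those whose errors are multiplied, at second order, in Lemma~\ref{lem:vm}. No error is squared in that remainder, so one might expect the condition $s_0>1/2$ to be an artifact of our estimator. The following result shows otherwise.

\begin{theorem}\label{thm:self}
Let $K=2$, $a_2<1/4$ and $\gamma=\max(a_1,b_1,b_2,1/4)$. There is $c>0$ such that, for all large $n$,
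\[
\inf_{\widehat\psi}\sup_{\mathcal P}\E|\widehat\psi-\psi|\ge c\,n^{-4/\{2+1/a_2+1/(2\gamma)\}}.
\]
\end{theorem}

\begin{corollary}\label{cor:self}
Let $K=2$. If $\alpha_2\le d_2/6$, root-$n$ estimation over $\mathcal P$ is impossible, however smooth $\pi_1,m_1,m_2$ are. Moreover, for every $\alpha_2<d_2/4$ there are values of $\alpha_1,\beta_1,\beta_2$ with $s>1/2$ for which it is impossible.
\end{corollary}

\begin{proof}
The bound in Theorem~\ref{thm:self} is of larger order than $n^{-1/2}$ when $1/a_2+1/(2\gamma)>6$. This gives the first claim. For the second, when $a_2<1/4$,
\[
\frac1{a_2}+\frac1{1-2a_2}-6=\frac{(1-3a_2)(1-4a_2)}{a_2(1-2a_2)}>0,
\]
so it suffices to take $a_1=b_1=b_2$ slightly larger than $1/2-a_2$.
\end{proof}

To interpret this, recall that $\pi_1$ and $m_1$ are both identified through the weights $1/\pi_2$. An undetectable change in $\pi_2$ can move both of them in smooth directions, and the product of the two movements then acts as a squared error in $\pi_2$.

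\begin{remark}
Some questions remain open. If $s>1/2$ and $s_0\le1/2$, exactly one stage $k\ge2$ has $a_k\le1/4$, and Theorem~\ref{thm:self} settles only part of this case. We do not claim matching rates below the threshold. Our lower bounds use finitely supported laws, so further assumptions on the density of $L$ could change the thresholds. Finally, the estimator uses many sample splits; it establishes what is attainable and is not tuned for small samples.
\end{remark}

\appendix

\section{Proof of Theorem \ref{thm:upper}}

Notation introduced in an appendix is local to it. Attach an independent uniform variable $U\in[0,1]$ to each unit. All functions are viewed as functions of $Z=(L,R,U)$, and $\|\cdot\|$ is the $L_2(\Pb)$ norm. A \emph{fold} is a set of $N$ units, with $N$ chosen at the end. Put $B=\lceil\log^2N\rceil$. In this appendix $\lesssim$ hides constants and fixed powers of $\log N$, uniformly over $\mathcal P$. \emph{Copies} of an estimator are computed from disjoint folds, and $\E\widehat g$ is the pointwise mean over training data.

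Call a random function $\widehat g$ \emph{stable} if it uses $\lesssim1$ folds, is bounded by a constant, and satisfies
\[
\var\Big(\int\widehat gu\,d\Pb\Big)\lesssim\|u\|^2/N\qquad\text{for all }u\in L_2(\Pb).
\]
We use the Efron--Stein inequality: the variance of a function $F$ of independent inputs is at most the sum, over inputs, of its expected conditional variance given the other inputs. Each summand is at most $\E(F-F')^2$ for any $F'$ not depending on that input. An immediate consequence is the following closure property.
\begin{quote}
(M) Let $\Phi(z;x_1,\dots,x_r)$, with $r\lesssim1$, be bounded and affine in each $x_i$ with bounded slope. If $\widehat g_1,\dots,\widehat g_r$ are independent and stable, then $\Phi(\cdot\,;\widehat g_1,\dots,\widehat g_r)$ is stable, with mean $\Phi(\cdot\,;\E\widehat g_1,\dots,\E\widehat g_r)$.
\end{quote}
For the next two lemmas fix $k$, write $H=H_k$, $d=d_k$ and $V=(H,U)$, and let $\nu$ be the law of $V$. Let $S$ be $S_k$ or $S_{k-1}$, so that $\Pb(S=1\mid V)\ge\epsilon^K$ and $V$ is observed when $S=1$. Let $D$ be the number of monomials of degree at most $\lfloor d/2\rfloor$ in $d$ variables.

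\subsection*{Interpolation with bounded coefficients}

The first lemma combines barycentric spanners \citep{awerbuch2008} with a sample compression bound \citep{littlestone1986}. Tying the polynomial degree to $d/2$ follows \citet{mcclean2024}.

\begin{lemma}\label{lem:interp}
From a fold, using only the $S_i$ and those $V_i$ with $S_i=1$, one can assign to each $v$ a list of at most $D$ distinct units $i_1(v),i_2(v),\dots$ with $S=1$, and coefficients $|\lambda_a(v)|\le1$, with the following properties. Let $E_i$ be the set of $v$ whose list contains $i$. Let $\Delta_i$ be the set of $v$ whose list or coefficients change when unit $i$ is deleted. Then $\sum_i1_{\Delta_i}\lesssim1$. Moreover, on an event $\mathcal G$ of probability at least $1-N^{-2}$,
\[
\max_i\{\nu(E_i)+\nu(\Delta_i)\}\lesssim N^{-1},\qquad
\Big\|\sum_a\lambda_ag(H_{i_a})-g\Big\|_{L_2(\nu)}\lesssim N^{-\min(t/d,1/2)}
\]
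for every $t$-smooth function $g$ of $H$.
\end{lemma}

\begin{proof}
Code missing coordinates as zero, and let $z(h)\in\mathbb R^D$ be the vector of monomials. Form a tree of cells in the space of $V$. Level $0$ separates the missingness patterns. Levels $1,\dots,\ell$, with $\ell=\lceil(\log_2N)/d\rceil$, split $[-1,1]^d$ dyadically. A further $\lceil\log_2N\rceil$ levels halve the range of $U$. The tree has depth $O(\log N)$ and $O(N^2)$ cells. Each cell has at most $2^d$ children, and each leaf has mass at most $1/N$.

In each cell, consider the vectors $z(H_i)$ of its units with $S_i=1$. Choose among them a basis of their span with largest volume, breaking ties lexicographically by index. Call the chosen units, ordered by index, the \emph{pivots}. Say that the cell \emph{covers} one of its points $v=(h,u)$ if $z(h)$ is a combination of the pivot vectors with coefficients in $[-1,1]$. By Cramer's rule and maximality, a cell covers each of its units with $S_i=1$. Assign $v$ to the deepest cell that covers it, and use that cell's pivots and coefficients. If no cell covers $v$, use the empty list.

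Fix a cell and a set $I$ of at most $D$ indices. The part of the cell that would be uncovered if $I$ were the pivots depends only on the units in $I$. If its mass exceeds $\tau$, the probability that it contains no other unit with $S_i=1$ is at most $(1-\epsilon^K\tau)^{N-D-1}$, even after one unit is deleted. Take $\tau=C(\log N)/N$ with $C$ large. A union bound gives an event $\mathcal G$ of the stated probability on which the uncovered part of every cell has mass at most $\tau$, both for the fold and after any single deletion.

A point assigned to a non-leaf cell is uncovered in one of its children. So on $\mathcal G$ each cell is assigned mass at most $2^d\tau$, and the unassigned mass is $O(\tau)$. A unit lies in $O(\log N)$ cells, which bounds $\nu(E_i)$.

Deleting $i$ changes the pivots only of cells where $i$ is a pivot. Hence each $v$ lies in $O(D\log N)$ of the sets $\Delta_i$. Also, a point of $\Delta_i$ must be assigned, before or after the deletion, to a cell containing $V_i$. This bounds $\nu(\Delta_i)$.

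For the last claim we may assume $t\le d/2$. The rule reproduces the Taylor polynomial of $g$, so its error at a point assigned to level $l$ is $O(2^{-t\min(l,\ell)})$. The squared $L_2(\nu)$ error is therefore at most a constant times
\[
\tau+\sum_{l<\ell}2^{ld}\tau\,2^{-2tl}+2^{-2t\ell}\lesssim N^{-2t/d}.\qedhere
\]
\end{proof}

\subsection*{Regression with estimated weights}

\begin{lemma}\label{lem:reg}
Let $W$ and $T$ be bounded functions of $(L,R)$, with $W$ bounded away from zero and positive. Suppose $g(H)=\E(WT\mid H,S=1)/\E(W\mid H,S=1)$ is $t$-smooth. Let $\widehat W,\widehat T$ be stable and computable on units with $S=1$, and let $\widehat W$ lie between two known positive constants. Then there is a stable estimator $\widetilde g(V)$ with
\[
\|\E\widetilde g-g\|\lesssim N^{-\min(t/d,1/2)}+\|\E\widehat W-W\|+\|\E\widehat T-T\|.
\]
\end{lemma}

\begin{proof}
Rescale $W$ and $\widehat W$ so that $c\le\widehat W\le1$. For each $b=1,\dots,B$, take a new fold and new copies $\widehat W_{b1},\dots,\widehat W_{bD},\widehat T_b$. Let $Z_{ba}(v)$ and $\lambda_{ba}(v)$ be the units and coefficients given by Lemma~\ref{lem:interp} in fold $b$. Define
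\[
A_b=\prod_a\widehat W_{ba}(Z_{ba}),\qquad G_b=\sum_a\lambda_{ba}\widehat T_b(Z_{ba}),\qquad
\widetilde g=\sum_{b=1}^BA_bG_b\prod_{b'<b}(1-A_{b'}).
\]
This is the conditional mean of a rejection sampler that accepts $G_b$ with probability $A_b$. In particular $|\widetilde g|\le D\sup|\widehat T|$.

\emph{Bias.} For fixed $v$ the pairs $(A_b,G_b)$ are i.i.d.\ and $A_b\ge c^D$. Thus
\[
\E\widetilde g=\frac{\E(A_1G_1)}{\E A_1}\{1-(1-\E A_1)^B\}=\frac{\E(A_1G_1)}{\E A_1}+O(N^{-1}).
\]
Let $\overline W=\E\widehat W$, $\overline T=\E\widehat T$ and $\overline g(V)=\E(S\overline W\,\overline T\mid V)/\E(S\overline W\mid V)$. The denominator is bounded below and $\E\{SW(T-g)\mid V\}=0$, so
\[
\|\overline g-g\|\lesssim\|\overline W-W\|+\|\overline T-T\|.
\]
Let $\mathcal D$ be the data from fold $1$ used in Lemma~\ref{lem:interp}. Given $\mathcal D$, the listed units are independent, each with the law of $Z$ given its value of $V$ and $S=1$. The copies are independent of them and of each other. Hence $\E(A_1G_1\mid\mathcal D)=\E(A_1\mid\mathcal D)\sum_a\lambda_a\overline g(V_{i_a})$. By Jensen's inequality and Lemma~\ref{lem:interp},
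\begin{align*}
\|\E\widetilde g-g\|^2&\lesssim N^{-2}+\E\int\Big\{\sum_a\lambda_a\overline g(V_{i_a})-g\Big\}^2d\nu\\
&\lesssim N^{-2\min(t/d,1/2)}+\E\Big\{1_{\mathcal G}\sum_i\nu(E_i)(\overline g-g)^2(V_i)\Big\}
\lesssim N^{-2\min(t/d,1/2)}+\|\overline g-g\|^2 .
\end{align*}

\emph{Stability.} By conditioning we may take $u$ to be a function of $V$. Apply Efron--Stein to $F=\int\widetilde gu\,d\nu$, taking as inputs the units of the $B$ new folds and the $B(D+1)$ copies.

Deleting unit $i$ from a fold changes $F$ by at most $C\int_{\Delta_i}|u|\,d\nu$. By Cauchy--Schwarz, the squares of these changes sum over $i$ to $\lesssim\max_i\nu(\Delta_i)\|u\|^2$. This has expectation $\lesssim\|u\|^2/N$.

Next let $X$ be one of the copies attached to a fold $Z_1,\dots,Z_N$. Then $F=F_0+\sum_ic_iX(Z_i)$, where $F_0$ and the $c_i$ do not depend on $X$, and $|c_i|\lesssim\int_{E_i}|u|\,d\nu$. Since $\sum_i1_{E_i}\le D$, we have $\sum_ic_i^2\lesssim\max_i\nu(E_i)\|u\|^2$. The conditional variance of $F$ is at most $\|\Gamma\|_{\rm op}\sum_ic_i^2$, where $\Gamma$ is the covariance matrix of $(X(Z_i))_i$ given the fold.

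Now $\Gamma$ is the Gram matrix of the vectors $\xi_i=(X-\E X)(Z_i)$ in the Hilbert space of square-integrable functions of the training data of $X$. These vectors are i.i.d.\ and bounded in norm by a constant $C_0$. Stability of $X$ says that $\|\E\,\xi_1\otimes\xi_1\|_{\rm op}\lesssim1/N$, because this operator has the same norm as the covariance operator of $X$ on $L_2(\Pb)$. Rudelson's inequality \citep{rudelson1999,oliveira2010} gives, for such vectors,
\[
\E\Big\|\sum_{i=1}^N\xi_i\otimes\xi_i\Big\|_{\rm op}\le2N\|\E\,\xi_1\otimes\xi_1\|_{\rm op}+CC_0^2\log N.
\]
(This dimension-free form follows by symmetrization and the matrix Khintchine inequality on the span of the $\xi_i$, which has dimension at most $N$.) Thus $\E\|\Gamma\|_{\rm op}\lesssim1$. Off $\mathcal G$ we use $\|\Gamma\|_{\rm op}\le C_0^2N$. Each copy therefore contributes $\lesssim\|u\|^2/N$, as required.
\end{proof}

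\subsection*{Reciprocals}

Suppose $\widetilde\pi$ is a stable estimator of $\pi\in[\epsilon,1]$, with $|\widetilde\pi|\le D$. We first move it into a positive range with a Bernstein polynomial, as in Bernoulli factories \citep{keane1994}. For $x_1,\dots,x_B\in[-D,D]$, take independent variables with values $\pm D$ and means $x_1,\dots,x_B$. Clip their average to $[\epsilon/2,2]$, and let $\Phi(x_1,\dots,x_B)$ be the expectation of the result. Let $\check\pi$ be $\Phi$ evaluated at $B$ copies of $\widetilde\pi$.

By (M), $\check\pi$ is stable with mean $\Phi(x,\dots,x)$, where $x=\E\widetilde\pi$. If $|x-\pi|\le\epsilon/4$, Hoeffding's inequality shows that this mean is $x+O(N^{-1})$. Otherwise its distance from $\pi$ is at most $2\le8|x-\pi|/\epsilon$. With copies $\check\pi_1,\dots,\check\pi_B$, put
\[
\widetilde w=\frac12\sum_{r=0}^B\prod_{i=1}^r(1-\check\pi_i/2)\in[1/2,\,2/\epsilon].
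\]
By (M), $\widetilde w$ is stable and $\E\widetilde w=1/\E\check\pi+O(N^{-1})$. Hence $\|\E\widetilde w-1/\pi\|\lesssim\|\E\widetilde\pi-\pi\|+N^{-1}$.

\subsection*{The estimator}

Write $x_k=N^{-\min(a_k,1/2)}$ and $y_k=N^{-\min(b_k,1/2)}$. We follow the order in Proposition~\ref{prop:id}.

For $k=K,\dots,1$, apply Lemma~\ref{lem:reg} with $S=S_k$, $W=W_k$ and $\widehat T=T=R_k$. Take $\widehat W$ to be a product of independent copies of $\widetilde w_{k+1},\dots,\widetilde w_K$. Then take the reciprocal as above to obtain $\widetilde w_k$.

For $k=1,\dots,K$, apply Lemma~\ref{lem:reg} with $S=S_{k-1}$, the same weights, and $T=\varphi_{k-1}$, to obtain $\widetilde m_k$. Here $\widehat T$ is given by \eqref{eq:rec} with independent copies of $\widetilde w_j,\widetilde m_j$ for $j<k$.

By (M) and induction, all these estimators are stable, and
\begin{equation}\label{eq:bias}
\|\E\widetilde w_k-w_k\|\lesssim\sum_{i\ge k}x_i,\qquad
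\|\E\widetilde m_1-m_1\|\lesssim y_1+\sum_{i\ge2}x_i,\qquad
\|\E\widetilde m_k-m_k\|\lesssim\sum_{j\le k}y_j+\sum_{i}x_i .
\end{equation}
Each uses at most $(\log n)^{C_1}$ folds for large $n$, where $C_1$ depends only on $K$ and the dimensions. Set
\[
Q=\lceil e^{\sqrt{\log n}}\rceil,\qquad N=\lfloor n/\{2KQ(\log n)^{C_1+1}\}\rfloor=n^{1-o(1)}.
\]
Let $\widehat w_k$ and $\widehat m_k$ each be an average of $Q$ copies, with all $2KQ$ copies independent. This uses at most $n/\log n$ units. Let $\Pn'$ be the empirical measure of the remaining units, and put $\widehat\psi=\Pn'\widehat\varphi_K$.

Averaging preserves \eqref{eq:bias} and divides variances by $Q$. So each of the $2K$ estimators $\widehat g$ satisfies $\var(\int\widehat gu\,d\Pb)\lesssim\|u\|^2/n$. The sum $\rho^2$ of their mean squared $L_2$ errors satisfies $\rho^2\lesssim Q^{-1}$, and thus vanishes faster than every power of $1/\log n$. By Lemma~\ref{lem:vm}, applied given $U$,
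\[
\widehat\psi-\Pn\varphi_K=(\Pn'-\Pn)\varphi_K+(\Pn'-\Pb)(\widehat\varphi_K-\varphi_K)+\Rem(\widehat w,\widehat m).
\]
The first two terms have second moments $O\{1/(n\log n)\}$ and $O(\rho^2/n)$.

As a function of any one estimator $\widehat g$, the remainder has the form $F_0+\int\widehat gu\,d\Pb$. The formula in Lemma~\ref{lem:vm} shows that $\|u\|$ is at most a constant times the sum of the errors of the other estimators. Efron--Stein therefore bounds the variance of the remainder by $\lesssim\rho^2/n$, which is $o(1/n)$.

By independence, the mean of the remainder is $\Rem(\E\widehat w,\E\widehat m)$. By Cauchy--Schwarz and \eqref{eq:bias}, its absolute value is
\[
\lesssim\Big(\sum_ix_i\Big)\Big(y_1+\sum_{i\ge2}x_i\Big)+\sum_{k\ge2}\Big(\sum_{i\ge k}x_i\Big)\Big(\sum_{j\le k}y_j+\sum_jx_j\Big)
\lesssim\sum_{j\le k}x_ky_j+\sum_{j<k}x_kx_j+\sum_{k\ge2}x_k^2 .
\]
This is at most $n^{-\min(1/2,s,s_0)+o(1)}$. If two positive numbers sum to more than $1/2$, they still do after each is capped at $1/2$. So the bound is $o(n^{-1/2})$ when $s,s_0>1/2$, and both claims follow. Averaging $\widehat\psi$ over the auxiliary uniforms removes the randomization and preserves both claims, by Jensen's inequality. \qed

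\section{Proof of Theorem \ref{thm:pairs}}

As in \citet{robins2009}, we compare two mixtures over random signs. If two laws have Kullback--Leibler divergence $\mathrm{KL}$, the two error probabilities of any test between them sum to at least $e^{-\mathrm{KL}}/2$ \citep[Lemma 2.6]{tsybakov2009}. The difficulty is to make one chosen pair of nuisances rough while all the others remain smooth, even though they are linked by \eqref{eq:rec}. Throughout, $\bu$ is the first coordinate vector in the relevant dimension, and distances are in the maximum norm.

\subsection*{A finite model}

Let $y$ be a real number near $0$. Let $\eta=(\sw_1,\sm_1,\dots,\sw_K,\sm_K)$ be near the point $\eta_0$ with all $\sw_k=2$, $\sm_1=-1/2$, and $\sm_k=1/4$ for $k\ge2$. Define $x_0=y$, $x_k=\sm_k+\sw_k(x_{k-1}-\sm_k)$, and
\begin{equation}\label{eq:q}
q_1=\frac{-\sm_1\,q_0}{1+\sm_1},\qquad D_k=\frac{q_0}{\sw_1\cdots\sw_k},\qquad q_k=D_{k-1}\frac{x_{k-1}-\sm_k}{\sm_k-y}\quad(k\ge2).
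\end{equation}
Choose $q_0=D_0$, as a function of $\eta$ alone, so that $\sum_{k=0}^Kq_k=1/2$ when $y=0$. Put $\overline q=(1-\sum_{k=0}^Kq_k)/(2K-2)$. At $(\eta_0,0)$ we have $x_k\ge1/2$ for $k\ge1$, so the $q_k$ and $\overline q$ are positive and smooth nearby.

Start from the \emph{center} $L=(y\bu,0,\dots,0)$, and draw one of the following types.
\begin{itemize}
\item Type $0$, with probability $q_0$: keep the center.
\item Type $k$ ($1\le k\le K$), with probability $q_k$: replace $L_k$ by $-\bu$.
\item Type $k^\pm$ ($2\le k\le K$), with probability $\overline q\mp yq_k$: replace $L_k$ by $-\bu$ and $L_1$ by $\pm\bu/2$.
\end{itemize}
For each $k\ge2$, the types $k,k^+,k^-$ together contribute zero to the mean of $Y$.

Call a history \emph{central} if none of its entries is missing or replaced. Set $\pi_k=1/\sw_k$ at central histories and $\pi_k=1$ elsewhere. At most one variable is then missing. The central history at stage $k$ contains mass $D_{k-1}$ of type $0$ and mass $q_k$ of type $k$. When $y=0$, the first formula in \eqref{eq:q} gives $m_1=\sm_1$ at the central history. For $k\ge2$, suppose the earlier nuisances take the values in $\eta$ at central histories. Then $\varphi_{k-1}=x_{k-1}$ for these type $0$ units and $\varphi_{k-1}=y$ for type $k$, so \eqref{eq:q} gives $m_k=\sm_k$.

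An observation falls in one of finitely many \emph{categories}: a complete record of some type, or a record with some $L_k$ missing. Let $\mu(\eta,y)$ be the vector of their probabilities, which is smooth and positive. Write $\mu_k$ for complete type $k$, and $\mu_k^?$ for $L_k$ missing. At $y=0$, the categories $k^\pm$ have constant probabilities, and the other $2K+1$ probabilities sum to $1/2$. These determine $\eta$ smoothly. Indeed, starting from $D_K=\mu_0$,
\[
\sw_k=1+\mu_k^?/(D_k+\mu_k),\qquad D_{k-1}=\sw_kD_k,\qquad q_k=\sw_k\mu_k,
\]
and then \eqref{eq:q} gives $\sm_1,\dots,\sm_K$. So $\mu(\cdot,0)$ is a local diffeomorphism into an affine space of dimension $2K$. By the implicit function theorem there is a smooth $\vartheta(\delta)$, with $\vartheta(0)=0$ and even by uniqueness, such that
\begin{equation}\label{eq:match}
\mu(\eta^+,0)+\mu(\eta^-,0)=2\mu(\eta_0,0),\qquad\text{where }\eta^\pm=\eta_0+\vartheta(\delta)\pm\delta .
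\end{equation}

At $y=0$ the mean of $Y$ is $-q_1(\eta)$. Define the even function $\Psi(\delta)=-\{q_1(\eta^+)+q_1(\eta^-)\}/2$. Apply Lemma~\ref{lem:vm} at the laws $(\eta^\pm,0)$, using the nuisances of $(\eta_0,0)$ as working functions. Averaging the two identities and using \eqref{eq:match} gives
\[
\Psi(0)-\Psi(\delta)=\sum_{k=1}^K\delta_{\sw_k}\Big[D_k\sum_{j<k}2^{k-1-j}\big\{(x_{j-1}-\sm_j)\delta_{\sw_j}-\delta_{\sm_j}\big\}-(D_k+\mu_k)\delta_{\sm_k}\Big]+O(|\delta|^3),
\]
with coefficients evaluated at $(\eta_0,0)$, where $x_{j-1}-\sm_j\ge1/4$. Thus $\Psi$ has a nonzero mixed derivative at $0$ for each of the $K^2$ pairs defining $s$.

Fix a pair attaining $s$. Let its members belong to stages $j$ and $k$, with smoothness levels $t$ and $t'$, so that $s=t/d_j+t'/d_k$. Let $\delta_\pm$ have entries $A$ and $\pm A'$ in these two coordinates, and zeros elsewhere. Any smooth even function $F$ of these two coordinates satisfies
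\begin{equation}\label{eq:mixed}
F(\delta_+)-F(\delta_-)=\frac12\int_{-A}^A\int_{-A'}^{A'}\partial_1\partial_2F .
\end{equation}
In particular, $|\Psi(\delta_+)-\Psi(\delta_-)|\ge cAA'$ for small $A,A'>0$.

\subsection*{Many copies of the finite model}

For a small constant $\omega_0$, set
\[
\kappa=\frac{1/2-s}{1+2s+t+t'},\quad\omega=\omega_0n^{-\kappa},\quad N=\lceil n/\omega^2\rceil,\quad h_i=\frac{\omega N^{-1/d_i}}{4K},\quad A=h_j^t,\quad A'=h_k^{t'}.
\]
Then $A,A'\to0$ and $AA'\asymp n^{-1/2+\kappa}$.

Choose points $\xi_b=(\xi_{b1},\dots,\xi_{bK})$, $b=1,\dots,N$, with $\xi_{bi}\in[0,\omega]^{p_i}$, that remain $h_i$-separated after component $i$ is dropped, for every $i$. Greedy selection succeeds, since each chosen point excludes a fraction at most $\sum_i(2h_i/\omega)^{d_i}\le1/(2N)$ of the cube.

Given $\delta\in\{\delta_+,\delta_-\}$ and signs $\sigma_1,\dots,\sigma_N$, generate a unit as follows. Draw a block $b$ uniformly. Draw independent uniform signs $e$ and $g_{il}=g_{li}$, $1\le i<l\le K$. Let $c_i\in\{1,\dots,2^{K-1}\}$ encode $(g_{il})_{l\ne i}$. Take as center
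\[
L_1=e(\xi_{b1}+2\omega c_1\bu),\qquad L_i=\xi_{bi}+2\omega c_i\bu\quad(i\ge2),
\]
and let $y=O(\omega)$ be its first coordinate. Put $\chi=\sigma_b\prod_{i<l}g_{il}$. Draw the type and the indicators as in the finite model with parameters $(\eta^\chi,y)$.

Each sign $g_{il}$ is recorded in both $L_i$ and $L_l$, so it is hidden only when both are absent or replaced. Distinct central histories at stage $i$ are $h_i$-separated, and each determines $(b,g)$, and also $e$ if $i\ge2$. Hence $\pi_i$ is a function of $H_i$, and \eqref{eq:model} holds. Since $q_0$ and $q_1$ do not depend on $y$, averaging over $e$ removes the contribution of type $0$ to the mean of $Y$. Thus $\psi=\Psi(\delta)$ for every $\sigma$. We now compute $m_i$ at every history in the support.
\begin{enumerate}
\item At central histories, $m_1=\sm_1^\chi$ by the same averaging over $e$. The induction above then gives $m_i=\sm_i^\chi$ for all $i$.
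\item A noncentral history at stage $1$ arises from the types $l,l^+,l^-$ for one $l\ge2$, so $m_1=0$ there.
\item Suppose $i\ge2$ and the history has $L_1=\pm\bu/2$, or $L_l=-\bu$ for some $l>i$. All earlier propensities equal one, so $m_i=Y$, which is a coordinate of the history.
\item In the remaining case, $i\ge2$ and a single entry $L_l$, with $l<i$, is missing or equals $-\bu$. Given $b$, the history determines every sign in $g$ except $g_{il}$, whose two values give $\chi=\pm1$. Then $m_i$ is a weighted average over $\chi=\pm1$. If $L_l$ is missing, it averages $\sm_l^\chi$ with weights $\mu_l^?(\eta^\chi,y)$. Otherwise it averages $\sm_l^\chi+\sw_l^\chi(Y-\sm_l^\chi)$ with weights $\mu_l(\eta^\chi,y)$. For $l=1$ nothing here depends on $y$, and $m_i$ is constant. For $l\ge2$ we have $y=Y$, and $m_i$ is a smooth function of $Y$ with derivatives bounded uniformly in $n$. In neither case does it depend otherwise on $b$ or $\sigma$.
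\end{enumerate}
For each pattern, the histories form finitely many clusters of diameter $O(\omega)$, at mutual distance at least $1/4$. On the central cluster, every nuisance outside the chosen pair is constant. The two members of the pair are constant up to terms $O(h_j^t)$ and $O(h_k^{t'})$, which we interpolate by disjoint bumps of radii $h_j/2$ and $h_k/2$. Joining the clusters by fixed smooth cutoffs shows that all these laws lie in $\mathcal P$ when $\Lambda$ is large enough.

\subsection*{Testing}

Let $\mathbb M_\pm$ be the law of the sample under $\delta_\pm$, with independent uniform signs $\sigma_b$. Reveal $(b,g,e)$ for every unit. These labels have the same law under both mixtures and are independent of $\sigma$. Given the labels, the blocks are independent. In a block with $r$ units, a sequence of categories $o_1,\dots,o_r$ has probability
\[
F(\delta)=\frac12\sum_{\sigma_b=\pm1}\prod_{i=1}^r\mu_{o_i}(\eta^{\chi_i},y_i).
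\]
This function is even in $\delta$, is at least $c^r$, and has second derivatives bounded by $C^r$. By \eqref{eq:mixed}, the chi-squared divergence in the block is at most $C^r(AA')^2$, for a larger $C$. When $r=1$, \eqref{eq:match} shows that $F$ is constant in $\delta$ at $y_1=0$. Its mixed derivative is then $O(\omega)$, so
\begin{equation}\label{eq:one}
|F(\delta_+)-F(\delta_-)|\le C\omega AA'\qquad(r=1).
\end{equation}
A block contains $r$ units with probability at most $(n/N)^r/r!$, and $n/N\le\omega^2$. Therefore
\[
\mathrm{KL}(\mathbb M_+,\mathbb M_-)\le C(AA')^2(n\omega^2+n^2/N)\le2Cn\omega^2(AA')^2=O(1).
\]
The values of $\psi$ under the two mixtures differ by at least $cAA'\asymp n^{-1/2+\kappa}$. Every estimator thus has an error of this order, with probability bounded away from zero, under some law in $\mathcal P$. This proves both claims when $s<1/2$.

Now let $s=1/2$, so that $\omega=\omega_0$, $N\asymp n$ and $AA'\asymp n^{-1/2}$. Let $\varphi^0(O)$ be computed from \eqref{eq:rec} using the values in $\eta_0$ at central histories, and weight one elsewhere. Under each of our laws $|\varphi_K-\varphi^0|\le C|\delta|\to0$ almost surely. A uniformly efficient estimator would therefore satisfy
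\[
\widehat\psi-\Pn\varphi^0=\psi-\E(\varphi^0\mid\sigma)+o_{\Pb}(n^{-1/2})
\]
under both mixtures. The quantity $\E(\varphi^0\mid\sigma)$ is an average of $N$ independent terms, each with variance $O(|\delta|^2)$. It thus equals its mean $\Theta_\pm$ up to $o_\Pb(n^{-1/2})$. By \eqref{eq:one}, $|\Theta_+-\Theta_-|\le C\omega_0AA'$. The constants $c$ and $C$ do not depend on $\omega_0$, so for small $\omega_0$ the two numbers $\Psi(\delta_\pm)-\Theta_\pm$ differ by at least $cAA'/2$. Then $\widehat\psi-\Pn\varphi^0$ gives a test whose errors tend to zero, contradicting the bound on the divergence. \qed

\section{Proof of Theorem \ref{thm:self}}

This construction uses random signs at two scales. Let
\[
\tau=n^{-2/\{2+1/a_2+1/(2\gamma)\}},\qquad M=\lceil\tau^{-1/\gamma}\rceil,\qquad N=M\lceil\tau^{-1/a_2}/M\rceil,\qquad I=\frac{n^2}{NM}.
\]
Since $a_2<1/4\le\gamma$, we have $N\asymp\tau^{-1/a_2}$ and $N\ge n$. Also $I\asymp\tau^{-2+1/(2\gamma)}$ is bounded below, and $I\tau^2\asymp M^{-1/2}$.

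Put $v=(2,2,2,6)$ and $z=(4,4,8,8)$. For small real $t$, we seek $u(t)\in\mathbb R^4$ with $u_1=1/2$ and
\begin{equation}\label{eq:u}
\sum_xu_x=\sum_x\frac{u_xz_x}{B_x}=\sum_x\frac{u_xz_xv_x}{B_x^2}=0,\qquad\text{where }B_x=2+v_x+tu_x .
\end{equation}
At $t=0$ a solution is $(1/2,-1/2,0,0)$. The Jacobian in $(u_2,u_3,u_4)$ there has columns $(1,1,1/2)$, $(1,2,1)$ and $(1,1,3/4)$, and determinant $1/4$. So a smooth solution $u(t)$ exists near $0$.

Divide $N$ \emph{sites} into $M$ \emph{blocks} of equal size. For each block $b$ choose a cube in $[1/4,1/2]^{d_2}$, with side lengths and mutual distances at least $cM^{-1/d_2}$. For each site $j$ choose two points $\ell_{j,+1},\ell_{j,-1}$ in the cube of its block, with all $2N$ points $cN^{-1/d_2}$-separated. In each of four fixed disjoint closed cubes in $[-1,1]^{d_1}$, indexed by $x=1,\dots,4$, choose $cM^{-1/d_1}$-separated points $\xi_{1x},\dots,\xi_{Mx}$.

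Give each site a sign $\varsigma_j$ and each block a sign $\sigma_b$, all independent and uniform. Set $t_b=0$ under the null and $t_b=\sigma_b\tau$ under the alternative. To generate a unit, draw a site $j$ uniformly, let $b$ be its block, and write $u=u(t_b)$. For $g,e=\pm1$, $x=1,\dots,4$ and $\chi=\varsigma_jg$, draw from the following table, with probabilities proportional to the weights.
\[
\begin{array}{cccc}
R_1&L_1&L_2&\text{weight}\\\hline
1&e\,\ell_{j,g}&\xi_{bx}&(1+\chi u_x)(2+\chi t_b)/4\\
1&-\bu&\xi_{bx}&v_x\\
0&\text{?}&\xi_{bx}&z_x
\end{array}
\]
The total weight is $44$. When $R_1=0$, draw the unobserved $L_1$ from its law given $L_2$ and $R_1=1$. Set $\pi_2=1/(2+\chi t_b)$ in the first row and $\pi_2=1$ otherwise. This is a function of $H_2$.

For given $x$, the first row has total weight $2+t_bu_x$, and $Y$ has mean zero on it. Hence at $\xi_{bx}$,
\[
w_1=1+z_x/B_x,\qquad m_1=-v_x/B_x .
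\]
In particular \eqref{eq:model} holds with $\epsilon\le1/4$ for large $n$. On $R_1=1$ we have $\varphi_1=Y+(w_1-1)(Y-m_1)$. So at $L_1=e\,\ell_{j,g}$, using \eqref{eq:u},
\[
m_2=Y+\frac14\sum_x(1+\chi u_x)\Big(\frac{Yz_x}{B_x}+\frac{z_xv_x}{B_x^2}\Big)=Y+\frac14\sum_x\Big(\frac{Yz_x}{B_x}+\frac{z_xv_x}{B_x^2}\Big).
\]
Thus $\pi_1$, $m_1$ and $m_2$ do not depend on the site signs. On each block they differ from their null values by constants, or by an affine function of $Y$, of size $O(\tau)=O(M^{-\gamma})$. The propensity $\pi_2$ differs from $1/2$ by $O(\tau)=O(N^{-a_2})$ at the points $\pm\ell_{j,g}$. The other histories at stage $2$ are $L_1=-\bu$ and $R_1=0$, which are isolated and carry bounded values. Interpolating with bumps at the block and site scales shows that all these laws lie in $\mathcal P$.

The target is $\psi=-(44M)^{-1}\sum_b\sum_xv_x(1+z_x/B_x)$, where $B_x$ is evaluated at $t_b$. We have the identity
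\[
\sum_x\frac{v_xz_x}{2+v_x}-\sum_x\frac{v_xz_x}{B_x}=t\sum_x\frac{u_xv_xz_x}{B_x^2}+t^2\sum_x\frac{u_x^2v_xz_x}{(2+v_x)B_x^2},
\]
and the linear term vanishes by \eqref{eq:u}. So for every choice of signs, $\psi$ exceeds its null value by at least $c\tau^2$ under the alternative.

It remains to bound the divergence between the two mixtures. Reveal the site of each unit, and let $r_j$ be the number of units at site $j$. Given the site, the observed outcomes have weights $(1+\chi u_x)/4$ for a complete record in the first row, $1+\chi t_b$ for a record with $L_2$ missing, and $v_x$ and $z_x$ for the other rows. Their averages over $\varsigma_j$ do not depend on $t_b$.

Let $1+X_j(t)$ be the likelihood ratio of the data at site $j$, mixed over $\varsigma_j$, for $t_b=t$ against $t_b=0$. Then $X_j=0$ if $r_j\le1$. The outcome probabilities are smooth in $t$ and bounded below, so
\[
|X_j(\pm\tau)|\le C^{r_j}\tau,\qquad|X_j(\tau)+X_j(-\tau)|\le C^{r_j}\tau^2 .
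\]
The likelihood ratio of a block is
\[
1+\sum_{J\ne\varnothing}\frac12\sum_{\sigma=\pm1}\prod_{j\in J}X_j(\sigma\tau),
\]
where $J$ ranges over sets of its sites. Terms with different $J$ are orthogonal under the null, because the sites are independent and each $X_j$ has mean zero.

The multinomial counts satisfy $\Pb(r_j=k_j\text{ for }j\in J)\le\prod_{j\in J}(n/N)^{k_j}/k_j!$. Since $n\le N$, it follows that $\E\prod_{j\in J}C^{2r_j}1(r_j\ge2)\le(C'n^2/N^2)^{|J|}$. A block has at most $(N/M)^k/k!$ sets of size $k$. Its expected chi-squared divergence is therefore at most
\[
C'I\tau^4+\sum_{k\ge2}\frac{(C'I\tau^2)^k}{k!}=O(I^2\tau^4)=O(1/M).
\]
The blocks are independent given the sites of the units, so the total Kullback--Leibler divergence is $O(1)$. The testing bound used for Theorem~\ref{thm:pairs} now gives minimax risk at least $c\tau^2$, which is the stated rate. \qed

\end{document}
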